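\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assump}[thm]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathbb{H}_n}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\al}{\alpha}
\newcommand{\az}{\alpha_0}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\gam}{\gamma}
\newcommand{\lam}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\vt}{\vartheta}
\newcommand{\p}{\partial}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\avg}{\frac1n\sum_{j=1}^{n}}

\title{On the local solution problem for stable linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
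We study the stationary points of the likelihood in linear regression with stable errors when the index, the scale and the coefficients are all unknown. The design is bounded, non-degenerate and of fixed dimension. For symmetric errors of any index in $(0,2)$, we prove that the true value is the only stationary point of the expected log-likelihood. We deduce that, with probability exponentially close to one, the likelihood equations have exactly one root. Here the scale and the coefficients are unrestricted, and the fitted index is kept above an arbitrary positive constant smaller than the true index. If the regressors do not concentrate near a hyperplane, the root is the global maximizer. The same results hold under arbitrarily skewed errors for the likelihood built from differences of the observations. They can fail without differencing: for a two-point design without intercept, small positive skewness and sufficiently small index, the correctly specified likelihood eventually has a local maximum with the wrong sign of skewness. The main tool is a bound on the number of zeros of combinations of the index and scale scores.
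\end{abstract}

\maketitle

\section{Introduction}

\subsection{Objective and background}

For $\al\in(0,2]$ and $\beta\in[-1,1]$, let $\phi_{\al,\beta}$ be the standard stable density in Nolan's $0$-parametrization \cite{Nol20}. Its Fourier transform is
\begin{equation}\label{cf}
\exp\left\{-|u|^\al\left(1+i\beta\sgn(u)\tan\frac{\pi\al}{2}\,\big(|u|^{1-\al}-1\big)\right)\right\},
\end{equation}
extended by continuity to $\al=1$. We write $f_\al:=\phi_{\al,0}$ for the symmetric density. The stable regression model is
\begin{equation}\label{model}
Y_j=X_j\cdot\mu+\sigma\epsilon_j,\qquad \epsilon_1,\epsilon_2,\dots\sim\text{i.i.d. }\phi_{\al,\beta},
\end{equation}
with non-random $X_j\in\R^q$. The log-likelihood of $\theta=(\al,\beta,\sigma,\mu)$ is
\begin{equation}\label{full}
\ell_n(\theta)=\sum_{j=1}^n\log\left\{\frac1\sigma\phi_{\al,\beta}\left(\frac{Y_j-X_j\cdot\mu}{\sigma}\right)\right\}.
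\end{equation}
A subscript $0$ marks true values, and $\az\in(0,2)$ throughout.

The function $\ell_n$ is neither explicit nor concave, and in practice it is maximized by local search \cite{NolOje13}. The classical theory does not say what such a search finds. For i.i.d.\ samples, DuMouchel \cite{DuM73} showed that the likelihood is unbounded as $\al\to0$, and that its maximizer over $\al\ge\ua>0$ is asymptotically normal; Matsui \cite{Mat21} treated the parametrization \eqref{cf}. Both results concern the \emph{global} maximizer. Kawamo and Masuda \cite{KawMas24} regard local maxima as the most serious drawback of \eqref{full}. They avoid it by differencing the data, which symmetrizes the noise, and by replacing the stable likelihood with a Cauchy quasi-likelihood and fractional moments. This leaves open whether the stable likelihood really has false maxima in large samples.

Global results are available when the shape of the density is known. The Cauchy location-scale likelihood is unimodal \cite{Cop75,Gab82}; see \cite{KenTyl91} for Student laws. For the Cauchy location likelihood with known scale, the number of false maxima has a Poisson limit with mean $1/\pi$ \cite{Ree85}. Regression with a fixed non-convex loss is studied in \cite{MeiBaiMon18,MonSae26}. We know of no result of this kind for a stable likelihood with unknown index, even for an i.i.d.\ symmetric sample with known center. The obstacle is the index score, whose shape has been examined numerically \cite{MatTak06}.

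In this paper, we answer the question for symmetric errors and, through the differencing device of \cite{KawMas24}, for the differenced skewed model. Both are cases of
\begin{equation}\label{model-s}
Z_j=x_j\cdot\mu_0+e_j,\qquad j=1,\dots,n,
\end{equation}
where $(e_j)$ is $1$-dependent and each $e_j$ has the density $s_0^{-1}f_{\az}(\cdot/s_0)$:
\begin{itemize}
\item[(S)] $\beta_0=0$, $(Z_j,x_j)=(Y_j,X_j)$ and $s_0=\sigma_0$;
\item[(D)] $\beta_0\in[-1,1]$, $(Z_j,x_j)=(Y_{j+1}-Y_j,\,X_{j+1}-X_j)$ and $s_0=2^{1/\az}\sigma_0$.
\end{itemize}
For $\vt=(\al,s,\mu)$, we study
\begin{equation}\label{Hn}
\Hn(\vt):=\avg\log\left\{\frac1s f_\al\left(\frac{Z_j-x_j\cdot\mu}{s}\right)\right\}
\quad\text{on}\quad\Theta:=[\ua,2]\times(0,\infty)\times\R^q,
\end{equation}
where $\ua\in(0,\az)$ is fixed but arbitrary. This is the exact log-likelihood in case (S) and a composite log-likelihood in case (D), both divided by $n$.

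\subsection{Outline and summary}

In Section \ref{sec:shape}, we determine the shape of suitable combinations of the index and scale scores, and of likelihood ratios between symmetric stable laws of different indices. The factorization into a P\'olya frequency function and a completely monotone function used there is due to Simon \cite{Sim15} and Kwa\'snicki \cite{Kwa20}, who counted the zeros of derivatives of stable densities in the space variable. We apply it to derivatives in the parameters. Their transforms can have complex zeros and a non-monotone phase, and the analysis of this phase is the new step.

In Section \ref{sec:unique}, we consider bounded non-degenerate designs. We prove that the expectation of $\Hn$ has no stationary point in $(0,2)\times(0,\infty)\times\R^q$ other than $\vt_0$ (Theorem \ref{thm:pop}). We then prove that, with probability at least $1-Ce^{-cn}$, $\Hn$ has exactly one stationary point in the non-compact set $\Theta$ (Theorem \ref{thm:main}). If the design does not concentrate near a hyperplane, this point is the only local maximum and is the global one, so that no preliminary estimator is needed.

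In Section \ref{sec:false}, we show that the undifferenced likelihood \eqref{full} does not share this property. For a two-point design without intercept, small $\beta_0>0$ and sufficiently small $\az$, it has a local maximum with $\beta<0$ that persists as $n\to\infty$ (Theorem \ref{thm:false}). We do not settle whether \eqref{full} can have such maxima when the model contains an intercept.

\section{Shape of symmetric stable scores}\label{sec:shape}

In this section $0<\al<2$ unless otherwise stated. For $b\in\R$, define the even functions
\[
\chi_\al(x):=-\frac{xf_\al'(x)}{f_\al(x)},\qquad
S_\al(x):=-\p_\al\log f_\al(x),\qquad
R_{\al,b}:=\al S_\al+\frac b\al(1-\chi_\al).
\]
Thus $\chi_\al-1$ is the score for the logarithm of the scale, and $-S_\al$ is the score for the index.

Let $p_a$ be the positive stable density with Laplace transform $e^{-\lam^a}$. Then
\begin{equation}\label{mix}
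f_\al(x)=\int_0^\infty(4\pi y)^{-1/2}e^{-x^2/(4y)}p_{\al/2}(y)\,dy,
\end{equation}
so $f_\al>0$ and $f_\al'<0$ on $(0,\infty)$. Integrating by parts in the inversion formula and rotating the contour, we get for $x>0$ and $\al\in(0,2]$
\begin{equation}\label{tail}
f_\al(x)=x^{-1-\al}\Psi(\al,x^{-\al}),\qquad
\Psi(\al,z):=\frac\al\pi\im\int_0^{\infty e^{i\pi/8}}e^{iv-zv^\al}v^{\al-1}dv.
\end{equation}
The function $\Psi$ is smooth on $(0,3)\times[0,\infty)$, and $\Psi(\al,0)=\pi^{-1}\Gamma(1+\al)\sin(\pi\al/2)$. Hence, as $x\to\infty$,
\begin{equation}\label{limits}
\chi_\al(x)\to1+\al,\qquad S_\al(x)=\log x+O(1),\qquad S_2(x)\sim 2\sqrt\pi\,x^{-3}e^{x^2/4}.
\end{equation}

For a function $\xi$ on $(0,\infty)$, put
\[
\EE[\xi](\lam):=\exp\int_0^\infty\left(\frac1{\lam+v}-\frac1{1+v}\right)\xi(v)\,dv.
\]
In particular, $\EE[1_{[v,\infty)}](\lam)=(1+v)/(\lam+v)$. We use three classical facts.
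\begin{itemize}
\item[(F1)] If a non-zero signed measure on $(0,\infty)$ has at most $m$ sign changes, then its Laplace transform has at most $m$ real zeros, counted with multiplicity, in the open interval of absolute convergence (Descartes' rule; \cite[Chapter 5]{Kar68}).
\item[(F2)] If $v_m>0$ and $\sum_m1/v_m<\infty$, then $\prod_m(1+\lam/v_m)^{-1}$ is the Laplace transform of a density. Convolution with this density does not increase the number of sign changes of a bounded function \cite[Theorem 4.3]{Kwa20}.
\item[(F3)] If $0\le\xi\le1$, then $\EE[\xi](\lam)=c+\int_{[0,\infty)}(\lam+v)^{-1}\tau(dv)$ with $c\ge0$ and a positive measure $\tau$ \cite[Theorems 6.10 and 7.3]{SSV12}.
\end{itemize}

\begin{lem}\label{lem:factor}
Let $k$ be continuous and integrable on $(0,\infty)$ with Laplace transform $Q\,\EE[\xi]$, where $Q$ is a real polynomial of degree $d$ with $d'$ zeros in $(-\infty,0)$. Suppose that for some $v_1>0$ and $a<1$,
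\begin{itemize}
\item $0\le\xi\le1$ on $(0,v_1)$;
\item on $[v_1,\infty)$, $\xi$ is continuous, non-decreasing from $1$ to $\infty$, and $O(v^a)$.
\end{itemize}
Then $k$ has at most $d+d'$ sign changes.
\end{lem}

\begin{proof}
Let $v_m:=\min\{v\ge v_1:\xi(v)=m\}$. Then $\sum_m1/v_m<\infty$, and $\xi-\sum_m1_{[v_m,\infty)}$ takes values in $[0,1]$. Hence $\EE[\xi]=\Sigma\Pi$, where $\Sigma$ has the form in (F3) and $\Pi$ is the product in (F2).

On the line $\operatorname{Re}\lam=1$, $\Pi$ decays faster than any power. So if functions $A_m$ converge pointwise on this line with a common polynomial bound, the inverse Laplace transforms of $A_m\Pi$ converge pointwise. A bound on the number of sign changes survives pointwise limits. Now $\Sigma$ is a bounded pointwise limit on this line of finite sums $\sum_i\tau_i/(\lam+u_i)$ with $\tau_i,u_i>0$. We may therefore suppose that $\Sigma$ is such a sum, and then
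\[
Q(\lam)\Sigma(\lam)=Q_1(\lam)+\sum_i\frac{\tau_iQ(-u_i)}{\lam+u_i},\qquad\deg Q_1<d.
\]

For $h>0$, the expression $\frac{1-e^{-h\lam}}{h\lam}Q_1\big(\frac{1-e^{-h\lam}}h\big)$ is the Laplace transform of a step function on $[0,dh]$ with $d$ steps. Extend this function to $y>dh$ by $\sum_i\tau_iQ(-u_i)e^{-u_iy}$, which has at most $d'$ sign changes by (F1). The resulting function has at most $d+d'$ sign changes, and its transform tends to $Q\Sigma$ as $h\to0$, with a common polynomial bound. Apply (F2) and let $h\to0$.
\end{proof}

\begin{thm}\label{thm:zeros}
Suppose that $\al\le1$ or $b\ge-2$. Then for every $l\in\R$, the function $l+R_{\al,b}$ has at most two zeros in $(0,\infty)$, counted with multiplicity.
\end{thm}

\begin{proof}
Put $a:=\al/2$, $\gam:=\pi a\in(0,\pi)$, and $P(t):=l+bt+t\log t$. The Fourier transform of $(l+R_{\al,b})f_\al$ is $P(|u|^\al)e^{-|u|^\al}$. Hence $(l+R_{\al,b})f_\al$ is given by \eqref{mix} with $p_a$ replaced by the continuous integrable function
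\[
k(y):=l\,p_a(y)+\frac ba\,\big(yp_a(y)\big)'-a\,\p_ap_a(y),
\]
whose Laplace transform is $K(\lam):=P(\lam^a)e^{-\lam^a}$. The integral in \eqref{mix} is a Laplace transform in the variable $x^2$. By (F1), it suffices to show that $k$ has at most two sign changes.

Let
\[
\kappa:=\frac\gam{\sin\gam},\qquad t_c:=e^{-b-\gam\cot\gam},\qquad M=M(t):=\log\frac t{t_c}.
\]
Since $k$ is continuous in $l$, we may suppose that $l\notin\{0,\kappa t_c\}$.

\medskip\noindent\textit{The phase.}
At the point $\lam=ve^{i\pi}$ on the upper side of the negative axis, and with $t=v^a$, the factor $P(\lam^a)$ equals
\begin{equation}\label{curve}
z(t):=l+te^{i\gam}(b+\log t+i\gam)=l-\kappa t+tMe^{i\gam}.
\end{equation}
This curve starts at $l$, lies in the lower half-plane for $t<t_c$, and crosses the real axis at $l-\kappa t_c\ne0$. It then stays in the upper half-plane, with asymptotic direction $e^{i\gam}$. Let $\om(t)$ be the continuous argument of $z(t)/l$ with $\om(0)=0$. There are three cases:
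\begin{equation}\label{table}
\begin{array}{c|c|c|c}
&\om\text{ on }(0,t_c)&\om\text{ on }(t_c,\infty)&\om(\infty)\\\hline
0<l<\kappa t_c&(-\pi,0)&(-2\pi,-\pi)&\gam-2\pi\\
l<0&(0,\pi)&(-\pi,0)&\gam-\pi\\
l>\kappa t_c&(-\pi,0)&(0,\pi)&\gam
\end{array}
\end{equation}

The function $P(\lam^a)$ does not vanish on either side of the cut $(-\infty,0]$, and it is asymptotic to $a\lam^a\log\lam$ at infinity. It therefore has a finite number $N$ of zeros in the slit plane. Let $Q_0$ be the real polynomial with these zeros and $Q_0(0)=1$; it is positive on $(-\infty,0]$. The function $W(\lam):=\log\{P(\lam^a)/(lQ_0(\lam))\}$ is holomorphic in the slit plane, real on $(0,\infty)$, and $O(\log|\lam|)$ at infinity. Moreover, $\im W(ve^{i\pi})=\om(v^a)$.

Following $\im W$ along a large half-circle gives $\om(\infty)=\gam-N\pi$. Thus $N=2,1,0$ in the three rows of \eqref{table}. Cauchy's formula for $W(\lam)-\lam^a$ on a keyhole contour gives
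\begin{equation}\label{repr}
K=\text{const}\cdot Q_0\,\EE[\varphi],\qquad
\varphi(v):=\frac1\pi\Phi(v^a),\qquad\Phi(t):=t\sin\gam-\om(t).
\end{equation}

We need two expressions for $\om'$. Since $z'=-\kappa+(1+M)e^{i\gam}$,
\begin{equation}\label{d1}
\om'(t)=\frac{\sin\gam}{|z(t)|^2}\,\{l(1+M)-\kappa t\}.
\end{equation}
Write $z=\rho e^{i\om}$ with $\rho$ real. By \eqref{curve}, $\rho\sin\om=tM\sin\gam$ and $\rho\sin(\gam-\om)=(l-\kappa t)\sin\gam$. The brace in \eqref{d1} equals $(1+M)(l-\kappa t)+\kappa tM$, so for $t\ne t_c$,
\begin{equation}\label{d2}
t\om'(t)=G(\om,M):=\frac{\sin\om}{\sin\gam}\left\{\sin(\gam-\om)+\frac{\sin(\gam-\om)+\kappa\sin\om}M\right\}.
\end{equation}

\medskip\noindent\textit{The case $0<l<\kappa t_c$.}
We have $l(1+M)\le lt/t_c<\kappa t$. By \eqref{d1}, $\Phi$ increases from $0$ to $\infty$. Lemma \ref{lem:factor} applies with $\xi=\varphi$, $d=2$ and $d'=0$.

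\medskip\noindent\textit{The case $l<0$.}
We claim that $\Phi(t)\ge0$ implies $\Phi'(t)>0$. If $M\ge-1$, this follows from \eqref{d1}. Let $M<-1$, so that $0<\om\le t\sin\gam$ and $\om<\pi$. Rewrite \eqref{d2} as
\[
t\om'=\sin\om\left\{\left(1-\frac1{|M|}\right)\cos\om+\frac{B\sin\om}{|M|}\right\},
\]
where
\[
B:=(1+M)\cot\gam-\frac\gam{\sin^2\gam}=(1+b+\log t)\cot\gam-\gam.
\]
If $\al\le1$, then $\cot\gam\ge0$ and $B<0$. If $\al>1$ and $B>0$, then $1+b+\log t<0$ and
\[
B\sin\om\le Bt\sin\gam\le-t(1+b+\log t)\le e^{-2-b}\le1.
\]
Thus $B\sin\om\le1$ in all cases, and $t\om'\le\sin\om<\om\le t\sin\gam$. This proves the claim.

Since $\om(t)/t\to\infty$ as $t\to0$, the function $\Phi$ takes values in $(-\pi,0)$ on an initial interval, and afterwards increases from $0$ to $\infty$. Now $Q_0\EE[\varphi]=\lam Q_0\EE[\varphi+1]$, and Lemma \ref{lem:factor} applies with $\xi=\varphi+1$, $d=2$ and $d'=0$.

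\medskip\noindent\textit{The case $l>\kappa t_c$.}
First we show that $\{t>t_c:t\om'(t)>\om(t)\}$ is an interval starting at $t_c$. Let $t$ belong to this set, let $t_c<\tilde t<t$, and denote values at $\tilde t$ by a tilde. The brace in \eqref{d1} is concave, and it is positive at $t_c$ and at $t$. Hence $0<\tilde\om<\om<\pi$, and also $0<\tilde M<M$.

For fixed $M$, the brace in $G(u,M)$ is positive at $u=0$, so it equals $A\sin(\gam_1-u)$ with $A>0$ and $\gam_1\in(0,\pi)$. It is positive at $u=\om$, so $\om<\gam_1$. Hence $u\mapsto G(u,M)/u$ is log-concave on $(0,\om]$. It exceeds $1$ at $u=\om$ and tends to $1+1/M$ as $u\to0$. Therefore $G(\tilde\om,M)>\tilde\om$. This forces $\sin(\gam-\tilde\om)+\kappa\sin\tilde\om>0$, since otherwise both terms in the brace would be non-positive. Consequently $G(\tilde\om,\tilde M)>G(\tilde\om,M)>\tilde\om$, as required.

It follows that, on $(t_c,\infty)$, the ratio $\om(t)/t$ first increases from $0$ and is then non-increasing with limit $0$. Also, $\Phi>0$ on $(0,t_c]$. If $\Phi\ge0$ everywhere, then $-\log\EE[\varphi]$ has a completely monotone derivative. In that event $\EE[\varphi]$ is completely monotone, and $k$ has constant sign because $Q_0=1$.

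Otherwise $\{\Phi<0\}$ is an interval $(t_1,t_2)$, on which $\Phi>-\pi$. On $[t_2,\infty)$, the function $\Phi=t(\sin\gam-\om/t)$ is non-decreasing. To bound $\Phi$ before $t_1$, consider the real-linear functional $u_1+u_2e^{i\gam}\mapsto u_1+\kappa u_2$. It maps $z(t)$ to
\[
l+\kappa(tM-t)\ge l-\kappa t_c>0.
\]
So the curve $z$ lies in an open half-plane whose boundary passes through the origin. For $t<t_1$, this gives
\[
0\le\Phi(t)<t_1\sin\gam-\om(t)=\om(t_1)-\om(t)<\pi.
\]
Let $v_0:=t_1^{1/a}$ and $\xi:=\varphi+1_{[v_0,\infty)}$. Then $K=\text{const}\cdot(\lam+v_0)\EE[\xi]$, and Lemma \ref{lem:factor} applies with $v_1=t_2^{1/a}$ and $d=d'=1$.
\end{proof}

\begin{rem}
Some restriction on $b$ is necessary for $\al>1$. In this range $\p_z\Psi(\al,0)>0$, so $\chi_\al$ exceeds its limit $1+\al$ and is not monotone; see \cite{Sim11,Sim16} for this phenomenon. For very negative $b$, the function $R_{\al,b}$ then takes some values three times. Thus $\{1,\chi_\al,S_\al\}$ is not a Chebyshev system, and a plain count of crossings will not prove Theorem \ref{thm:pop}.
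\end{rem}

The range $b\ge-2$ is nevertheless enough. With $\psi$ the digamma function, let
\[
c_\al:=\sqrt{\frac{\Gamma(3/\al)}{\Gamma(1/\al)}},\qquad
b_\al:=\al^2\p_\al\log c_\al=-\frac12\left\{3\psi\Big(1+\frac3\al\Big)-\psi\Big(1+\frac1\al\Big)\right\}.
\]
Then $c_\al^2=-f_\al''(0)/f_\al(0)$. Since $\psi(3/2)>0$ and $\psi(4)<4/3$, we have $b_\al<0$ for all $\al$, and $b_\al>-2$ for $\al\ge1$.

\begin{lem}\label{lem:score}
The following statements hold on $(0,\infty)$.
\begin{enumerate}
\item $R_{\al,b_\al}'>0$. For $b>b_\al$, $R_{\al,b}'$ has exactly one zero, where it changes from negative to positive.
\item There is $x_\al\in(0,\infty]$ such that $\chi_\al'>0$ on $(0,x_\al)$ and $\chi_\al'\le0$ on $[x_\al,\infty)$. The ratio $\eta_\al:=\al\chi_\al'/R_{\al,b_\al}'$ is strictly decreasing on $(0,x_\al)$.
\end{enumerate}
\end{lem}

\begin{proof}
For $b$ as in Theorem \ref{thm:zeros}, a critical point $x>0$ of $R_{\al,b}$ is a double zero, and the only zero, of $R_{\al,b}-R_{\al,b}(x)$. Since $R_{\al,b}(\infty)=\infty$, it is the strict global minimizer on $(0,\infty)$. In particular, there is at most one critical point.

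The mean of $bt+t\log t$ under the gamma law of shape $\nu$ is $\nu\{b+\psi(1+\nu)\}$. Using $\nu=1/\al$ and $\nu=3/\al$ in the inversion formula for $R_{\al,b}f_\al$, we obtain
\[
R_{\al,b}''(0)=\frac{2c_\al^2}\al\,(b_\al-b).
\]
This proves (1) for $b>b_\al$. For $b$ slightly smaller than $b_\al$, Theorem \ref{thm:zeros} still applies and $R_{\al,b}$ is initially increasing, so it has no critical point. Letting $b\uparrow b_\al$ shows that $R_{\al,b_\al}$ is non-decreasing. Hence it has no critical point either.

Finally, $R_{\al,b}'=R_{\al,b_\al}'\{1-\al^{-2}(b-b_\al)\eta_\al\}$. By (1), $\eta_\al$ takes each positive value exactly once, being larger before that point and smaller after it. This gives (2).
\end{proof}

Next we compare two different indices. Let $\tilde f_\al(x):=c_\al^{-1}f_\al(x/c_\al)$, so that $(\log\tilde f_\al)''(0)=-1$.

\begin{thm}\label{thm:ratio}
Let $0<\al_1<\al_2<2$, $m\ge0$ and $r(x):=\tilde f_{\al_1}(x)/\tilde f_{\al_2}(e^{-m}x)$. If $m=0$, then $r'>0$ on $(0,\infty)$. If $m>0$, there is $x^*>0$ such that $r'<0$ on $(0,x^*)$ and $r'>0$ on $(x^*,\infty)$.
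\end{thm}

\begin{proof}
Put $H_\al(w):=\chi_\al(e^w/c_\al)=-\p_w\log\tilde f_\al(e^w)$. By the definition of $b_\al$,
\[
-\p_\al\log\tilde f_\al(x)=\al^{-1}R_{\al,b_\al}(x/c_\al).
\]
Hence $\p_\al H_\al>0$ and $\p_wH_\al/\p_\al H_\al=\eta_\al(e^w/c_\al)$. By Lemma \ref{lem:score}, $\p_wH_\al>0$ on an open interval $I_\al$ starting at $-\infty$, and $H_\al$ is non-increasing to the right of $I_\al$.

For $\al>\al_1$, we have $H_\al(-\infty)=0<H_{\al_1}(w)<H_\al(w)$. So there is exactly one $T_\al(w)<w$ with $H_\al(T_\al(w))=H_{\al_1}(w)$, and it lies in $I_\al$. For $w'\le w$, the difference $H_\al(w')-H_{\al_1}(w)$ has the sign of $w'-T_\al(w)$. Therefore
\[
\p_w\log r(e^w)=H_{\al_2}(w-m)-H_{\al_1}(w)
\]
has the sign of $D(w)-m$, where $D(w):=w-T_{\al_2}(w)>0$. This settles the case $m=0$.

We claim that the continuous function $D$ is strictly increasing. To the right of $I_{\al_1}$, this holds because $T_{\al_2}$ is non-increasing there. For $w\in I_{\al_1}$, the implicit function theorem gives $T_\al(w)\to w$ as $\al\downarrow\al_1$, and
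\[
D(w)=\int_{\al_1}^{\al_2}\frac{d\al}{\eta_\al(e^{T_\al(w)}/c_\al)}.
\]
Here $T_\al(w)$ is strictly increasing in $w$, so the claim follows from Lemma \ref{lem:score}(2).

For $m>0$, we have $(\log r)''(0)<0$ and $r(\infty)=\infty$. Thus $D-m$ takes both signs, and the proof is complete.
\end{proof}

\section{Stationary points of the symmetric likelihood}\label{sec:unique}

We return to \eqref{model-s} and \eqref{Hn}, with $q$ fixed.

\begin{assump}\label{assump}
There are constants $C_X,\lam_X>0$ such that $\sup_j|x_j|\le C_X$ and, for all large $n$, the smallest eigenvalue of $n^{-1}\sum_{j\le n}x_jx_j^\top$ is at least $\lam_X$.
\end{assump}

We call the design \emph{diffuse} if, in addition,
\[
\lim_{\kappa\downarrow0}\limsup_{n\to\infty}\sup_{|v|=1}\frac1n\#\{j\le n:|x_j\cdot v|<\kappa\}=0.
\]

\begin{rem}
Assumption \ref{assump} allows dummy variables, and in case (S) it allows an intercept. A design is diffuse if its empirical distribution converges to a law that charges no hyperplane through the origin. This covers the i.i.d.\ location model $x_j=1$. It also covers, almost surely, bounded i.i.d.\ regressors with a density, and their differences.
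\end{rem}

Let $\nu$ be a probability measure whose support is compact and spans $\R^q$. For $\al\in(0,2)$, the expected log-likelihood under the design $\nu$ is
\[
\LL_\nu(\vt):=\int E\left[\log\left\{\frac1sf_\al\left(\frac{e_1-x\cdot(\mu-\mu_0)}s\right)\right\}\right]\nu(dx).
\]
By \eqref{tail}, the logarithm and each of its $\vt$-derivatives are bounded by $C\log(2+|e_1|)$ on compact subsets of $(0,2)\times(0,\infty)\times\R^q$. So we may differentiate under the expectation.

\begin{thm}\label{thm:pop}
Let $\vt\in(0,2)\times(0,\infty)\times\R^q$ satisfy $\p_s\LL_\nu(\vt)=0$ and $\p_\mu\LL_\nu(\vt)=0$. Then either $\vt=\vt_0$, or
\begin{equation}\label{sign}
(\az-\al)\,\p_\al\LL_\nu(\vt)>0.
\end{equation}
In particular, $\vt_0$ is the only stationary point of $\LL_\nu$.
\end{thm}

\begin{proof}
By a change of units we may suppose that $s=1$. Let $f^0$ be the density of $e_1$, and put $h_\al:=-f_\al'/f_\al$.

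\medskip\noindent\textit{The equation for $\mu$.}
The function $\Lambda(t):=E[\log f_\al(e_1-t)]$ satisfies
\[
\Lambda'(t)=\int_0^\infty h_\al(y)\{f^0(t+y)-f^0(t-y)\}\,dy,
\]
so $t\Lambda'(t)<0$ for $t\ne0$. Taking $t=x\cdot(\mu-\mu_0)$ and integrating over $x$ gives $(\mu-\mu_0)\cdot\p_\mu\LL_\nu<0$ for $\mu\ne\mu_0$. Hence $\mu=\mu_0$, and the equation for $s$ reads
\begin{equation}\label{scale}
\int(\chi_\al-1)f^0\,dx=0.
\end{equation}

\medskip\noindent\textit{Equal indices.}
By Lemma \ref{lem:score}(2) and \eqref{limits}, $\chi_\al-1$ has exactly one positive zero $x_1$, where it changes from negative to positive (see also \cite{Kan75}). We claim that
\begin{equation}\label{same}
\int(\chi_\al(x)-1)\,e^{-v}f_\al(e^{-v}x)\,dx\quad\text{has the sign of }v.
\end{equation}
Let $g(w):=2e^wf_\al(e^w)$, so that $-g'(w)/g(w)=\chi_\al(e^w)-1$. For $0<y<\max g$, the equation $g=y$ has two solutions $w_-(y)<w_+(y)$. Substituting $y=g(w)$ on each branch, the integral in \eqref{same} becomes
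\[
-\int g(w-v)\frac{g'(w)}{g(w)}\,dw=\int_0^{\max g}\{g(w_+-v)-g(w_--v)\}\frac{dy}y.
\]
Let $v>0$. If $w_+-v\ge w_-$, then $g(w_+-v)\ge y>g(w_--v)$. Otherwise both arguments lie on the increasing branch of $g$. Either way the integrand is positive. The case $v<0$ is analogous, so \eqref{same} holds. If $\al=\az$, then \eqref{scale} and \eqref{same} give $s_0=1$, that is, $\vt=\vt_0$.

\medskip\noindent\textit{Different indices: the equation for $s$.}
Suppose that $\az<\al$. The densities $f^0$ and $f_\al$ are obtained from $\tilde f_{\az}$ and $\tilde f_\al$ by the scale factors $\tau_0:=s_0/c_{\az}$ and $\tau:=1/c_\al$. Let $f^1:=\tau_0^{-1}\tilde f_\al(\cdot/\tau_0)$. By Theorem \ref{thm:ratio}, $r_1:=f^0/f^1$ is strictly increasing in $|x|$. Hence
\[
0=\int(\chi_\al-1)r_1f^1\,dx>r_1(x_1)\int(\chi_\al-1)f^1\,dx,
\]
and \eqref{same} gives $\tau_0<\tau$. We can thus apply Theorem \ref{thm:ratio} again, with $m=\log(\tau/\tau_0)>0$. It shows that $r:=f^0/f_\al$ satisfies $r'<0$ on an interval $(0,x^*)$ and $r'>0$ on $(x^*,\infty)$.

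If $\az>\al$, then $r_1$ is strictly decreasing, and the same argument gives $\tau_0>\tau$. Theorem \ref{thm:ratio} now applies to $1/r$, so the signs of $r'$ are reversed.

\medskip\noindent\textit{Different indices: proof of \eqref{sign}.}
Since $(1-\chi_\al)f_\al=(xf_\al)'$,
\[
F_b(x):=\int_0^xR_{\al,b}f_\al\,dy=F_{b_\al}(x)+\frac{b-b_\al}\al\,xf_\al(x).
\]
Scores have mean zero, so $F_b(\infty)=0$. As $R_{\al,b_\al}$ is strictly increasing, $F_{b_\al}(x^*)<0$. We can therefore choose $b>b_\al$ with $F_b(x^*)=0$.

For this $b$, the function $R_{\al,b}$ has a zero on each side of $x^*$. By Lemma \ref{lem:score}(1), its signs are $+,-,+$. Hence $F_b>0$ on $(0,x^*)$ and $F_b<0$ on $(x^*,\infty)$. By \eqref{scale} and integration by parts,
\[
\al\,\p_\al\LL_\nu(\vt)=-\int R_{\al,b}f^0\,dx=2\int_0^\infty F_b\,r'\,dx.
\]
The boundary term vanishes because $r(x)F_b(x)=O(x^{-\az}\log x)$. The last integral is negative if $\az<\al$ and positive if $\az>\al$.
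\end{proof}

We turn to $\Hn$, which is smooth on $\Theta$ up to and including $\al=2$. A \emph{stationary point} is a zero of the gradient. A \emph{KKT point} satisfies the first-order conditions for a maximum over $\Theta$: the gradient vanishes, except that $\p_\al\Hn\le0$ is allowed at $\al=\ua$ and $\p_\al\Hn\ge0$ is allowed at $\al=2$. Let $\nu_n$ be the empirical distribution of $x_1,\dots,x_n$, and let $\mathcal I_n:=-\p_\vt^2\LL_{\nu_n}(\vt_0)$.

\begin{thm}\label{thm:main}
Let $0<\ua<\az<2$, and let Assumption \ref{assump} hold. There are constants $c,C>0$ such that the following statements hold with probability at least $1-Ce^{-cn}$.
\begin{enumerate}
\item $\Hn$ has exactly one stationary point $\hat\vt_n$ in $\Theta$. It is an interior non-degenerate local maximum, and there is no other local maximum with $\al>\ua$.
\item If the design is diffuse, then $\hat\vt_n$ is the only KKT point, and all the sets $\{\vt\in\Theta:\Hn(\vt)\ge u\}$ are compact. In particular, $\hat\vt_n$ is the only local maximum on $\Theta$, and it is the global one.
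\end{enumerate}
Moreover,
\begin{equation}\label{expand}
\sqrt n(\hat\vt_n-\vt_0)=\mathcal I_n^{-1}\sqrt n\,\p_\vt\Hn(\vt_0)+o_p(1)=O_p(1).
\end{equation}
In case (S), $\sqrt n\,\mathcal I_n^{1/2}(\hat\vt_n-\vt_0)$ is asymptotically standard normal.
\end{thm}

On a compact set, the passage from $\LL_\nu$ to $\Hn$ is a familiar argument; see \cite{MeiBaiMon18}. The result of \cite{Ree85} shows that distant roots need separate treatment. We use two lemmas, of which the first also controls the scores at the Gaussian boundary.

\begin{lem}\label{lem:unif}
\leavevmode
\begin{enumerate}
\item For each $M\ge0$, there is $C_M>0$ such that $S_\al\ge M\chi_\al-C_M$ for all $\al\in[\ua,2]$.
\item $\inf_{\al\in[\ua,2]}S_\al(x)\to\infty$ as $|x|\to\infty$.
\item For each sufficiently large $x$, there is $\bar\al<2$ such that $S_\al(y)\ge x^2$ for all $\al\in[\bar\al,2]$ and $|y|\ge x$.
\end{enumerate}
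\end{lem}

\begin{proof}
By Lemma \ref{lem:score}(1) with $b=M\al^2>b_\al$, the function $V_\al:=S_\al-M\chi_\al$ is quasi-convex on $[0,\infty)$. By continuity this also holds for $\al=2$. By \eqref{limits}, $V_\al(\infty)=\infty$ for every $\al\le2$.

Fix $\al'\in[\ua,2]$, a level $B>V_{\al'}(0)$, and $x>0$ with $V_{\al'}(x)>B$. For $\al$ near $\al'$, we still have $V_\al(0)<B<V_\al(x)$. Quasi-convexity then gives $V_\al\ge B$ on $[x,\infty)$. A finite covering of $[\ua,2]$ proves (1) and (2). For (3), take $M=0$, $\al'=2$ and $B=x^2$.
\end{proof}

Below, ``w.h.p.'' means with probability at least $1-Ce^{-cn}$. The constants may change from line to line but do not depend on $n$. After splitting sums into odd and even indices, the inequalities of Hoeffding and Bernstein apply to functions of the $e_j$. We write $\delta:=\mu-\mu_0$.

\begin{lem}\label{lem:resid}
Under Assumption \ref{assump}, there are $p\in(0,1)$ and $C>0$ such that w.h.p., for all $\delta\in\R^q$ and $u>0$,
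\[
\#\{j\le n:|e_j-x_j\cdot\delta|\le u\}\ge pn\quad\Longrightarrow\quad1+|\delta|\le Cu.
\]
If the design is diffuse, this holds for every $p\in(0,1)$, with constants depending on $p$.
\end{lem}

\begin{proof}
Choose $p\in(0,1)$ and $\kappa,\eta>0$ such that, for large $n$, each unit vector $v$ satisfies $|x_j\cdot v|\ge\kappa$ for more than $(1-p+\eta)n$ indices. This is possible because, for $\kappa^2=\lam_X/2$, the proportion of such indices is at least $\lam_X/(2C_X^2)$. For a diffuse design, any $p$ can be used.

Choose $B$ such that w.h.p.\ at most $\eta n$ of the $|e_j|$ exceed $B$. If the premise holds, some index satisfies $\kappa|\delta|\le|x_j\cdot\delta|\le B+u$.

It remains to exclude $u\le u_0$ for a small constant $u_0\le1$. In that case $\delta$ lies in a fixed ball. At some point $\delta'$ of a finite $u_0$-net of this ball, $|e_j-x_j\cdot\delta'|\le(1+C_X)u_0$ for at least $pn$ indices. Since $e_j$ has a bounded density, each of these events has probability below $p/2$ when $u_0$ is small. Hoeffding's inequality and a union bound complete the proof.
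\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
With $y_j:=(e_j-x_j\cdot\delta)/s$, we have
\begin{gather*}
\p_\al\Hn=-\avg S_\al(y_j),\qquad s\,\p_s\Hn=\avg\chi_\al(y_j)-1,\\
s\,\p_\mu\Hn=\avg h_\al(y_j)x_j.
\end{gather*}
Call a KKT point a \emph{candidate} if one of the following holds:
\begin{itemize}
\item[(A)] $\sum_jS_\al(y_j)\le0$;
\item[(B)] the design is diffuse and $\al=\ua$.
\end{itemize}
Every stationary point, and every local maximum with $\al>\ua$, is of type (A). For a diffuse design, every KKT point is a candidate. We show that w.h.p.\ all candidates lie in a fixed compact subset of $\{\al<2\}$, and then that there is exactly one.

\medskip\noindent\textit{Lower bound for $s$.}
Consider type (A), and take $p$ from Lemma \ref{lem:resid}. By Lemma \ref{lem:unif}(1), $S_\al\ge-C_0$. Together with Lemma \ref{lem:unif}(2), this gives a constant $L$ such that $|y_j|\le L$ for at least $pn$ indices.

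For type (B), choose $L$ such that $\chi_{\ua}\ge1+\ua/2$ outside $[-L,L]$. The equation $\p_s\Hn=0$ gives the same conclusion with $p=\ua/(2+\ua)$. In both cases, Lemma \ref{lem:resid} yields
\begin{equation}\label{lower}
1+|\delta|\le Cs.
\end{equation}

\medskip\noindent\textit{Upper bound for $s$.}
The equation $s\,\p_s\Hn+\delta\cdot\p_\mu\Hn=0$ reads
\begin{equation}\label{radial}
\avg\frac{e_j}s\,h_\al(y_j)=1.
\end{equation}
By \eqref{lower}, $|e_j/s-y_j|\le C$. Also, $h_\al$ is bounded on compact sets, uniformly in $\al\in[\ua,2]$. So there is a constant $C'$ such that each summand is at most $C'(1+\chi_\al(y_j))$, and at most $C'|e_j|/s$ if $|e_j|\le s$.

Let $J:=\{j\le n:|e_j|>B\}$. For type (A), $\sum_{j\in J}S_\al(y_j)\le C_0n$, and Lemma \ref{lem:unif}(1) gives
\[
\frac1n\sum_{j\in J}\chi_\al(y_j)\le\frac1M\left(C_0+C_M\frac{\#J}n\right).
\]
For type (B), $\chi_{\ua}$ is bounded. Choose $M$ large and then $B$ large. W.h.p., the indices in $J$ then contribute at most $1/2$ to \eqref{radial}. If $s\ge B$, the other indices contribute at most $C'B/s$. Hence $s\le\max(B,2C'B)$. By \eqref{lower}, $(s,\delta)$ lies in a fixed compact subset of $(0,\infty)\times\R^q$.

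\medskip\noindent\textit{Upper bound for $\al$.}
By this compactness and \eqref{tail}, there is $c_1>0$ with the following property. For each fixed large $x$, w.h.p.\ every candidate has $|y_j|\ge x$ for at least $c_1x^{-\az}n$ indices. Choose $x$ with $c_1x^{2-\az}>C_0$, and take $\bar\al$ from Lemma \ref{lem:unif}(3). If $\al\ge\bar\al$, then $\sum_jS_\al(y_j)>0$, which contradicts (A). Thus w.h.p.\ all candidates lie in a fixed compact set $\mathcal K\subset\Theta\cap\{\al<2\}$. We enlarge $\mathcal K$ so that $\vt_0$ is an interior point.

\medskip\noindent\textit{Uniqueness in $\mathcal K$.}
Let $\mathcal N$ be the set of probability measures on $\{|x|\le C_X\}$ whose second moment matrix has smallest eigenvalue at least $\lam_X$. This set is weakly compact and contains $\nu_n$ for large $n$. The derivatives of $\LL_\nu(\vt)$ are jointly continuous on $\mathcal N\times\mathcal K$.

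The matrix $-\p_\vt^2\LL_\nu(\vt_0)$ is the Fisher information of one observation. By symmetry it is block diagonal in $(\al,s)$ and $\mu$. It is positive definite because $S_{\az}$ and $\chi_{\az}-1$ are linearly independent by \eqref{limits}. So there is an open ball $\mathcal B\subset\mathcal K$ around $\vt_0$ on which $\p_\vt^2\LL_\nu$ is negative definite, uniformly in $\vt$ and $\nu\in\mathcal N$. By Theorem \ref{thm:pop} and compactness,
\begin{equation}\label{gap}
\inf_{\nu\in\mathcal N}\ \inf_{\mathcal K\setminus\mathcal B}\Big(|\p_s\LL_\nu|+|\p_\mu\LL_\nu|+\{(\az-\al)\p_\al\LL_\nu\}^+\Big)>0.
\end{equation}

On $\mathcal K$, the first three derivatives of the $j$th summand of $\Hn$ are bounded by $C\log(2+|e_j|)$, which has an exponential moment. Fix $\eta>0$. By Bernstein's inequality on a finite net, w.h.p.\ the gradient and Hessian of $\Hn-\LL_{\nu_n}$ have norm at most $\eta$ throughout $\mathcal K$.

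The expression in \eqref{gap}, with $\Hn$ in place of $\LL_\nu$, vanishes at every KKT point in $\mathcal K$. For small $\eta$, therefore, all candidates lie in $\mathcal B$. On $\mathcal B$, the function $\Hn$ is strongly concave, and $|\p_\vt\Hn(\vt_0)|\le\eta$. So it has exactly one stationary point there. This proves (1) and the first assertion of (2).

\medskip\noindent\textit{Compactness of the level sets.}
Let the design be diffuse, and put $p:=\ua/(2+\ua)$ and $D:=1+|\delta|$. By Lemma \ref{lem:resid}, for every $\delta$ at least $(1-p)n$ of the residuals exceed $cD$ in absolute value. By \eqref{tail}, $f_\al(y)\le C(1+|y|)^{-1-\ua}$ for $\al\in[\ua,2]$. Hence, with $\kappa:=(1+\ua)(1-p)>1$,
\[
\Hn(\vt)\le C-\log D+\left\{\log\frac Ds-\kappa\log\Big(1+\frac{cD}s\Big)\right\}.
\]
The brace is bounded above, and it tends to $-\infty$ as $D/s$ tends to $0$ or $\infty$. This proves (2).

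\medskip\noindent\textit{Proof of \eqref{expand}.}
The summands of $\p_\vt\Hn(\vt_0)$ are centered and $1$-dependent, with bounded moments of every order. Strong concavity gives $|\hat\vt_n-\vt_0|\le C|\p_\vt\Hn(\vt_0)|=O_p(n^{-1/2})$. Taylor's formula and the uniform approximation of the Hessian give \eqref{expand}. In case (S), $\mathcal I_n$ is the covariance matrix of $\sqrt n\,\p_\vt\Hn(\vt_0)$, and Lyapunov's theorem applies.
\end{proof}

\begin{rem}
On the event in Theorem \ref{thm:main}(2), any ascent method whose accumulation points are KKT points converges to $\hat\vt_n$ from every starting value in $\Theta$. In case (S), the limit is the efficient maximum-likelihood estimator. In case (D), it gives a $\sqrt n$-consistent estimator of $(\al,\sigma,\mu)$ through $\sigma=2^{-1/\al}s$, whatever the skewness. We make no efficiency claim in case (D), and $\beta$ has to be estimated separately.
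\end{rem}

\section{False maxima of the skewed likelihood}\label{sec:false}

We now consider the correctly specified likelihood \eqref{full} in a model without intercept, which is the setting of \cite{KawMas24}.

\begin{thm}\label{thm:false}
Let $q=1$, and let $(X_j)$ be the periodic sequence $2,2,1,2,2,1,\dots$. Let $\sigma_0=1$, $\mu_0\in\R$ and $0<\beta_0<1/(3e-1)$. For every sufficiently small $\az$, there is a compact set
\[
\mathcal K\subset(0,1)\times(-1,0)\times(0,\infty)\times\R
\]
such that almost surely, for all large $n$, $\ell_n$ has a local maximum in the interior of $\mathcal K$.
\end{thm}

The differences of this design satisfy Assumption \ref{assump}. So Theorem \ref{thm:main}(1) applies to the same data, for any choice of $\ua\in(0,\az)$.

For $\al<1$, let $T$ have the characteristic function $\exp\{-|u|^\al(1-i\beta\sgn(u)\tan\frac{\pi\al}2)\}$. By \eqref{cf}, $\sigma\epsilon_1$ has the law of $\sigma T+\zeta$, where $\zeta:=-\beta\sigma\tan(\pi\al/2)$. For small $\al$, the density has a sharp peak near $\zeta$. If $\beta$ has the wrong sign, $\mu$ can align the fitted and true peaks at only one of the two design points. The displaced peak at the other point then supports the wrong sign. To make this precise, let $g_{\al,\beta}(\pm1,v)$ be the joint density of $(\sgn T,\al\log|T|)$.

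\begin{lem}\label{lem:small}
As $\al\to0$, the following hold uniformly for $\beta$ in a compact subset of $(-1,1)$.
\begin{enumerate}
\item $g_{\al,\beta}(\pm1,v)\to\frac{1\pm\beta}2\exp(-v-e^{-v})$ locally uniformly in $v$, and
\[
-C(1+|v|+e^{-3v})\le\log g_{\al,\beta}(\pm1,v)\le C-v^+.
\]
\item $\sup_tE[|T+t|^{-p\al}]=O(1)$ for each $p>0$.
\item $\sup_t\big|E[\log|T+t|]-E[\log\max(|T|,|t|)]\big|=O(\al)$.
\end{enumerate}
\end{lem}

\begin{proof}
The weak limit in (1) is classical \cite{Cre75}. Put $z:=e^{-v}$ and
\[
\kappa:=\Big(1+\beta^2\tan^2\frac{\pi\al}2\Big)^{1/2},\qquad
\om:=\frac{\pi\al}2\pm\arctan\Big(\beta\tan\frac{\pi\al}2\Big).
\]
Then $\kappa\to1$ and $\om/(\pi\al)\to(1\pm\beta)/2$. Rotating the inversion integral to the imaginary axis gives
\[
g_{\al,\beta}(\pm1,v)=\frac1{\pi\al}\int_0^\infty e^{-y-\kappa zy^\al\cos\om}\sin(\kappa zy^\al\sin\om)\,dy.
\]
The convergence and the bound $g_{\al,\beta}\le C\min(1,z)$ follow from $|\sin u|\le|u|$.

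For the lower bound, first let $z\le\al^{-1/2}$. For $y\le2^{1/\al}$, the argument of the sine lies in $[0,\pi/2]$, and the range $y\in[1/2,1]$ contributes at least $cze^{-2z}$. The range $y>2^{1/\al}$ contributes at most $Cz\exp(-2^{1/\al-1})$ in absolute value, which is negligible. Hence $g_{\al,\beta}\ge cze^{-2z}$.

In particular, the density of $T$ is at least $c\al$ at $\pm1$. By unimodality \cite{Yam78}, the same bound holds on $[-1,1]$. For $z>\al^{-1/2}$, this gives $g_{\al,\beta}\ge cz^{-1/\al}\ge ce^{-z^3}$, and (1) follows.

For $0<r<1$, we have $|x|^{-r}=\{\Gamma(r)\cos(\pi r/2)\}^{-1}\int_0^\infty u^{r-1}\cos(ux)\,du$. The characteristic function of $T+t$ has modulus $e^{-|u|^\al}$. Therefore
\[
E[|T+t|^{-p\al}]\le\frac{\Gamma(1+p)}{\Gamma(1+p\al)\cos(\pi p\al/2)},
\]
which proves (2).

For $t\ne0$, the two logarithms in (3) differ by at most $-\log(1-e^{-|U|})$, where $U:=\log|T/t|$. This function of $U$ is Lebesgue integrable, and the density of $U$ is $O(\al)$ by (1).
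\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:false}]
Use the coordinates $a:=\al/\az$ and $w:=\az\log\sigma$. Let $(a,\beta,w)$ range over a compact box $\mathcal C\subset(0,\infty)\times(-1,0)\times\R$, which will be chosen below independently of $\az$. Let $T_0$ and $\zeta_0<0$ correspond to the true parameter.

If $X_j=k\in\{1,2\}$, then $Y_j-k\mu-\zeta$ has the law of $T_0+t_k$, where $t_k:=\zeta_0-\zeta-k(\mu-\mu_0)$. Since $\beta<0$, we have $\zeta>0$ and
\begin{equation}\label{constraint}
2t_1-t_2=-(|\zeta_0|+\zeta),\qquad|\zeta_0|\asymp\az,\qquad\zeta\asymp\az e^{w/\az}.
\end{equation}
Let $m(t):=E[(\log|t|-\log|T_0|)^+]$. This is a non-decreasing $1$-Lipschitz function of $\log|t|$.

The design point $k$ has frequency $k/3$. By Lemma \ref{lem:small}(3), the almost sure limit of $\ell_n/n$ equals, up to an additive constant independent of $\theta$,
\[
\LL(\theta)=J(\theta)-\Delta(\theta)+O(\az).
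\]
The error is uniform over $\mathcal C$ and $\mu\in\R$, and
\begin{align*}
\Delta&:=\tfrac23m(t_2)+\tfrac13m(t_1)-\tfrac13m(\zeta_0/2),\\
J&:=\log a+\sum_{k=1}^2\frac k3\,E\Big[\log g_{\al,\beta}\Big(\sgn(T_0+t_k),\,a\big(\az\log|T_0+t_k|-w\big)\Big)\Big].
\end{align*}
By Lemma \ref{lem:small}(1), $J\le C$.

\medskip\noindent\textit{The limiting problem.}
As $\az\to0$, the pair $(\sgn T_0,\az\log|T_0|)$ converges in law to an independent pair $(\varsigma,G)$, with $E[\varsigma]=\beta_0$ and $P(G\le v)=\exp(-e^{-v})$. Construct $(\varsigma^*,G^*)$ from $(\varsigma,G)$ as follows: on the event $\{G<0\}$, replace the pair by $(-1,0)$ with probability $1/3$, independently. Then
\[
\beta^*:=E[\varsigma^*]=\beta_0-\frac{1+\beta_0}{3e}\in(-1,0).
\]
On $(0,\infty)\times(-1,1)\times(-\infty,0]$, define
\[
J_0(a,\beta,w):=E\left[\log\frac{1+\beta\varsigma^*}2\right]+\log a-E\left[a(G^*-w)+e^{-a(G^*-w)}\right].
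\]
The first term is maximized only at $\beta=\beta^*$. Since $v+e^{-v}\ge|v|$, the other terms sum to at most $\log a-ca(1+|w|)$. So the maximizers of $J_0$ form a non-empty compact subset of $\{\beta=\beta^*\}$. Choose $\mathcal C$ to contain this set in its interior.

\medskip\noindent\textit{Lower bound.}
Fix $(a,\beta,w)\in\mathcal C$ with $w<0$, and choose $\mu$ so that $t_2=0$. By \eqref{constraint}, $t_1\sim\zeta_0/2$, hence $\Delta\to0$. Also $J\to J_0(a,\beta,w)$, with uniform integrability supplied by Lemma \ref{lem:small}(1) and (2). By the continuity of $J_0$,
\begin{equation}\label{in}
\liminf_{\az\to0}\ \sup_{\mathcal C\times\R}\LL\ge\max J_0.
\end{equation}

\medskip\noindent\textit{Upper bound.}
Take a sequence $\az\to0$ and points of $\p\mathcal C\times\R$ along which $\LL$ is bounded below. Then $\Delta$ is bounded above. Passing to a subsequence, suppose that the coordinates converge to $(a,\beta,w)\in\p\mathcal C$ and that $\az\log|t_k|\to\xi_k\in[-\infty,\infty]$.

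By Lemma \ref{lem:small}(2), $\az m(t_k)\to m_0(\xi_k):=E[(\xi_k-G)^+]$. The function $m_0$ is strictly increasing, and $m_0(-\infty)=0$. The bound on $\Delta$ and \eqref{constraint} give
\[
2m_0(\xi_2)+m_0(\xi_1)\le m_0(0),\qquad\max(\xi_1,\xi_2)\ge\max(w,0).
\]
These inequalities force $\xi_1=0$, $\xi_2=-\infty$ and $w\le0$.

Thus $t_2=o(\zeta_0)$. By \eqref{constraint}, $t_1\le-(1-o(1))|\zeta_0|/2$, so that $t_1<0$ eventually and $\liminf\Delta\ge0$. The mixture, with weights $k/3$, of the laws of $(\sgn(T_0+t_k),\az\log|T_0+t_k|)$ converges to the law of $(\varsigma^*,G^*)$. Fatou's lemma gives $\limsup J\le J_0(a,\beta,w)$. Therefore
\begin{equation}\label{out}
\limsup_{\az\to0}\ \sup_{\p\mathcal C\times\R}\LL\le\max_{\p\mathcal C\cap\{w\le0\}}J_0<\max J_0.
\end{equation}

\medskip\noindent\textit{Conclusion.}
By \eqref{in} and \eqref{out}, for every small $\az$ the supremum of $\LL$ over $\mathcal C\times\R$ exceeds that over $\p\mathcal C\times\R$. Fix such an $\az$. As $|\mu|\to\infty$, we have $\Delta\to\infty$ uniformly on $\mathcal C$. So for large $L$, the maximum of $\LL$ over $\mathcal K:=\mathcal C\times[-L,L]$ exceeds its maximum over $\p\mathcal K$.

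On $\mathcal K$, the log-density is continuous in $\theta$ and is bounded in absolute value by $C\log(2+|Y_j|)$. By the uniform strong law of large numbers, the same strict inequality holds almost surely for $\ell_n$ when $n$ is large. A maximizer of $\ell_n$ over $\mathcal K$ is then an interior point.
\end{proof}

\begin{rem}
Theorem \ref{thm:false} uses both the small index and the absence of an intercept, which would absorb $\zeta$. It does not cover the failed optimization reported in \cite[Table 1]{KawMas24}, where $\az=0.8$. For the undifferenced skewed likelihood with an intercept, including the i.i.d.\ four-parameter model, we leave the uniqueness of the stationary point open.
\end{rem}

\end{document}
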